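# Two Obstructions to Recovering the Odds Ratio from Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When units enter a study preferentially, the population odds ratio can sometimes still be computed from the sample. Bareinboim and Pearl (2012) gave a graphical condition for this and stated that it is necessary as well as sufficient. We give a short, elementary proof of their theorem. The condition fails only if the graph contains one of two obstructions, and each obstruction yields an explicit pair of positive binary models with the same selected data and different odds ratios. The proof covers all graphs whose variables are measured, and some others. We show that the claimed extension to arbitrary unmeasured variables is false. We then prove a replacement valid in every graph: the condition is necessary and sufficient for recovery by conditioning.

## 1 Introduction

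Selection bias arises when the chance that a unit is recorded depends on the variables under study. Let $X$ be a treatment, $Y$ an outcome, and $S=1$ the event of being recorded. The data describe the population only conditionally on $S=1$, and we wish to know which features of the population they determine.

Consider the study of oestrogen ($X$) and endometrial cancer ($Y$) discussed by Horwitz and Feinstein (1978), shown in Fig. 1(b). The disease brings women to the clinic, and so does bleeding ($W$), a side effect of treatment. The crude odds ratio in the sample is biased. Within either level of $W$, however, the sample odds ratio equals that of the population.

| | Arrows in addition to $X\to Y$ |
|---|---|
| (a) | $Y\to S$ |
| (b) | $X\to W\to S\leftarrow Y$ |
| (c) | $X\to W_1\to S\leftarrow W_2\leftarrow Y$ |
| (d) | $Y\to S$, $\quad X\leftarrow U_1\to C\leftarrow U_2\to S$ |
| (e) | $X\to W_1\to W_2\to S\leftarrow W_3\leftarrow Y$, $\quad W_1\leftarrow U\to W_3$ |

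*Figure 1: The graphs used as examples. Only $U$, $U_1$ and $U_2$ are unmeasured.*

In epidemiology, this invariance of the odds ratio goes back to Cornfield (1951). Whittemore (1978) studied it as collapsibility of contingency tables, and Didelez et al. (2010) obtained a graphical sufficient condition by collapsing over one variable at a time. Related sufficient conditions for causal odds ratios appear in (Kenah, 2023; Schnell and Kenah, 2024).

Bareinboim and Pearl (2012, Theorem 1) added the converse, and theirs is the only earlier argument for it that we know. Their idea, which we keep, is to treat the selected population as a second population in which sampling is random. They compare the two odds ratios by expanding over the configurations of the parents of $S$ and appealing to a measure-zero argument.

That argument takes for granted that the selected population is compatible with the graph, which can fail. In Fig. 1(c), selection generally makes $W_1$ and $W_2$ dependent given $X$ and $Y$. We avoid both the expansion and this difficulty by using models in which the ancestors of $S$ form a chain.

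Our ingredients have a history. Reducing an open path to a tree and transmitting a noisy bit along it is the classical route to the completeness of d-separation (Geiger et al., 1990; Meek, 1995, Lemma 9). We carry out that step in full. Bareinboim et al. (2014) built counterexamples along open paths to characterize recoverability of $P(y\mid x)$, and our back-door construction is close to theirs in spirit. For recent work on proving nonidentifiability from elementary constructions, see (arXiv:2612.11242).

### Contributions

In Section 2, we prove the theorem of Bareinboim and Pearl by way of a two-part test that involves no search over sets or orderings (Theorem 1). This covers the setting of their definition of recoverability, where the selected distribution of all variables other than $S$ is observed.

Their proof closes by asserting that it extends to unobserved variables. In Section 3, we show that no proof can cover that extension, because it is false (Theorem 2). We also show what their condition does characterize in that generality (Theorem 3). The proof of Theorem 1 uses nothing from Section 3.

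## 2 Selection through a chain and the general criterion

In Fig. 1(a), selection multiplies the table $P(x,y)$ by a function of $y$, which cancels from the odds ratio. Moreover, the selected table is itself a possible population table. Lemmas 1 and 2 generalize these two observations.

Throughout, $G$ is a directed acyclic graph containing $X\to Y$ and a binary selection node $S$. The variables $X$ and $Y$ are measured, and $\mathbf C$ is a set of measured covariates that are not descendants of $X$ (called *$X$-independent* by Bareinboim and Pearl). Each node counts as its own ancestor and descendant. Variables have finite ranges with at least two values. A distribution is *compatible* with $G$ if it is strictly positive and factorizes according to $G$.[^1]

A path is *open* given $\mathbf T$ if none of its non-colliders is in $\mathbf T$ and each collider has a descendant in $\mathbf T$. We write $(\cdot\perp\!\!\!\perp\cdot\mid\mathbf T)_G$ for d-separation, the absence of open paths. We use three textbook facts (Pearl, 1988).

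- **(F1)** A d-separation implies the corresponding independence in every compatible distribution.
- **(F2)** The parents of a node d-separate it from its other non-descendants.
- **(F3)** $(A\perp\!\!\!\perp \mathbf B\mid\mathbf T)_G$ implies $(A\perp\!\!\!\perp B\mid\mathbf T,\mathbf B')_G$ whenever $B\in\mathbf B$ and $\mathbf B'\subseteq\mathbf B\setminus\{B\}$.

The next three definitions follow Bareinboim and Pearl (2012).

**Definition 1** (Odds ratio). *Fix values $x\ne x'$ and $y\ne y'$. The odds ratio of $X$ and $Y$ in the stratum $\mathbf T=\mathbf t$ is*

$$OR(\mathbf t)=\frac{P(x,y,\mathbf t)\,P(x',y',\mathbf t)}{P(x,y',\mathbf t)\,P(x',y,\mathbf t)}.$$

**Definition 2** ($G$-recoverability). *$OR(\mathbf c)$ is $G$-recoverable if it has the same value in any two compatible distributions that give the measured variables the same law conditional on $S=1$.*

**Definition 3** (OR-admissibility). *A set $\mathbf Z$ disjoint from $\{X,Y\}\cup\mathbf C$ is OR-admissible if it has an ordering $Z_1,\dots,Z_n$ in which every $Z_k$ satisfies*

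$$(X\perp\!\!\!\perp Z_k\mid Y,\mathbf C,Z_1,\dots,Z_{k-1})_G\quad\text{or}\quad(Y\perp\!\!\!\perp Z_k\mid X,\mathbf C,Z_1,\dots,Z_{k-1})_G.$$

The first lemma is the classical collapsibility calculation.

**Lemma 1.** *If $X\perp\!\!\!\perp W\mid Y,\mathbf T$ or $Y\perp\!\!\!\perp W\mid X,\mathbf T$, then $OR(\mathbf t,w)=OR(\mathbf t)$.*

*Proof.* With $a_{xy}=P(w\mid x,y,\mathbf t)$, Definition 1 gives

$$OR(\mathbf t,w)=OR(\mathbf t)\,\frac{a_{xy}\,a_{x'y'}}{a_{xy'}\,a_{x'y}}.\tag{1}$$

The fraction is 1 when $a$ depends on only one of its indices. □

The second rests on the familiar fact, underlying Doob's $h$-transform, that a Markov chain conditioned on its last state is still a Markov chain.

**Lemma 2.** *Let $H$ be obtained from $G$ by deleting arrows. Suppose the ancestors of $S$ in $H$ form a chain $W_0\to W_1\to\dots\to W_m=S$ with no other incoming arrows, where $W_0$ is a single node or the pair $(X,Y)$. If $OR(\mathbf c)$ is $G$-recoverable, then $OR(\mathbf c)=OR(\mathbf c,S=1)$ in every $P$ compatible with $H$.*

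*Proof.* Let $\mathbf V$ consist of all variables except $S$, and put $P'(\mathbf v,s)=\frac12P(\mathbf v\mid S=1)$. Conditioning on $S=1$ leaves the factors of the non-ancestors of $S$ unchanged, apart from substituting $S=1$. If $m\ge1$, the remaining factors become

$$P(w_0,\dots,w_{m-1}\mid S=1)=P(w_0\mid S=1)\prod_{0<i<m}P(w_i\mid w_{i-1},S=1),$$

because $(W_i,S)$ is independent of the earlier states given $W_{i-1}$. If $W_0=(X,Y)$, its factor splits along the arrow $X\to Y$ of $G$.

Thus $P'$ is compatible with $G$, as is $P$. The two agree given $S=1$, and the value of $OR(\mathbf c)$ in $P'$ is the value of $OR(\mathbf c,S=1)$ in $P$. □

A *back-door path from $Y$* is a path that begins with an arrow into $Y$. Let $\mathbf Z^*$ be the set of nodes other than $S$ that have a directed path to $S$ containing no node of $\{X,Y\}\cup\mathbf C$.

**Theorem 1** (Recoverability of the odds ratio). *Suppose $\mathbf Z^*$ is measured, as it is when $G$ has no unmeasured variables. The following are equivalent.*

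*(i) $OR(\mathbf c)$ is $G$-recoverable.*

*(ii) Some OR-admissible set $\mathbf Z$ of measured variables satisfies $(X\perp\!\!\!\perp S\mid Y,\mathbf Z,\mathbf C)_G$ or $(Y\perp\!\!\!\perp S\mid X,\mathbf Z,\mathbf C)_G$.*

*(iii) $G$ contains neither of the following obstructions:*

- *(A) a common child of $X$ and $Y$ that is an ancestor of $S$;*
- *(B) a back-door path from $Y$ to $S$ that is open given $\{X\}\cup\mathbf C$.*

*When these hold, one may take $\mathbf Z=\mathbf Z^*$, and every $\mathbf Z$ as in (ii) gives*

$$OR(\mathbf c)=OR(\mathbf c,\mathbf z,S=1).\tag{2}$$

*The implications (ii) ⇒ (2) ⇒ (i) ⇒ (iii) hold whether or not $\mathbf Z^*$ is measured.*

*Proof.* See Appendix. □

The equivalence of (i) and (ii), together with (2), is the theorem of Bareinboim and Pearl. Statement (iii) is what shortens the proof. Without an obstruction, a topological ordering of $\mathbf Z^*$ is admissible. With one, we can delete arrows until Lemma 2 applies.

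To illustrate, Fig. 1(b) has no obstruction, and $\mathbf Z^*=\{W\}$. If the cancer also causes bleeding ($Y\to W$), obstruction (A) appears. If instead we add $W\to Y$, the path $Y\leftarrow W\to S$ is obstruction (B). In either case the odds ratio cannot be recovered.

## 3 Recoverability with unmeasured variables

Consider Fig. 1(d) with $\mathbf C=\{C\}$. Conditioning on $C$ connects $X$ to $S$, and no measured variable can block the connection. Yet $C$ is irrelevant to the odds ratio, so we may simply drop it. Condition (ii) misses this possibility, since it only adds variables. Fig. 1(e) shows that the condition can also fail to be necessary when there is nothing to drop.

**Theorem 2.** *If arbitrary unmeasured variables are allowed, (i) does not imply (ii). The implication fails in Fig. 1(d) with $\mathbf C=\{C\}$, and in Fig. 1(e) with $\mathbf C=\emptyset$.*

*Proof.* See Appendix. □

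The second example uses independences that hold in a margin of the population. Evans and Didelez (2015) exploited constraints of this kind to obtain generic identifiability under selection.

Condition (ii) nevertheless remains exact for the method it describes, much as the adjustment criterion of Shpitser et al. (2010) is exact for covariate adjustment.

**Theorem 3** (Recovery by conditioning). *Let $G$ have arbitrary unmeasured variables. There is a measured set $\mathbf Z$ for which (2) holds in every compatible distribution if and only if (ii) holds.*

*Proof.* See Appendix. □

## 4 Conclusion

When the variables in $\mathbf Z^*$ are measured, only two things prevent recovery of the odds ratio: selection downstream of a common child of treatment and outcome, and an open back-door path from outcome to selection. Each lets selection alter the odds ratio while leaving a distribution that the graph could have produced without bias. With arbitrary unmeasured variables, the condition of Bareinboim and Pearl characterizes recovery by conditioning. A characterization of all recoverable cases in that setting is not given here.

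## Appendix – Proofs

### Theorem 1

Write $\mathbf K=\{X\}\cup\mathbf C$, and note that $Y$ has no descendant in $\mathbf K$. Condition (ii) says that $\mathbf Z\cup\{S\}$ has an admissible ordering ending in $S$.

**(ii) ⇒ (i).** Applying (F1) and Lemma 1 along this ordering gives (2). The right side of (2) is determined by the selected data.

**(iii) ⇒ (ii).** List $\mathbf Z^*\cup\{S\}$ according to a topological order of $G$ that places the non-descendants of $Y$ first. The list ends in $S$. We check that it is admissible.

Let $W$ be a listed non-descendant of $Y$, and suppose a path from $Y$ to $W$ is open given $\mathbf K$. It is a back-door path, since otherwise following its arrows out of $Y$ would lead to $W$ or to a collider with no descendant in $\mathbf K$. Take a directed path from $W$ to $S$ avoiding $\mathbf K\cup\{Y\}$, and let $R$ be its last node on the open path. Following the open path from $Y$ to $R$ and the directed path from $R$ to $S$ gives obstruction (B). Hence $\mathbf K$ d-separates $Y$ from all listed non-descendants of $Y$, and by (F3) each of them satisfies Definition 3.

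Now let $W$ be a listed descendant of $Y$. Its predecessors in the list, together with $\mathbf K$ and $Y$, are non-descendants of $W$ and include all its parents. Since (A) is absent, one of $X,Y$ is not a parent of $W$. By (F2) and (F3), $W$ satisfies Definition 3.

**(i) ⇒ (iii).** For each obstruction we build a subgraph $H$ as in Lemma 2 and a distribution with $OR(\mathbf c)\ne OR(\mathbf c,S=1)$.

It suffices to use variables with values $\pm1$, where $x$, $y$ and the entries of $\mathbf c$ are $1$, and $x'=y'=-1$. Larger ranges are obtained by splitting each value uniformly at random, which changes neither odds ratio. In the *parity model* on $H$, each parentless node is a fair sign, and each other node equals the product of its parents with probability $3/4$.

*Obstruction (A).* Keep only the arrows from $X$ and $Y$ to their common child $W_1$, and a directed path $W_1\to\dots\to W_m=S$. Lemma 2 applies with $W_0=(X,Y)$. The nodes of $\mathbf C$ are isolated, and the parity model has $P(S=1\mid X,Y,\mathbf C)=\frac12(1+\delta XY)$ with $\delta=2^{-m}$. By (1),

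$$OR(\mathbf c)=1,\qquad OR(\mathbf c,S=1)=\Big(\frac{1+\delta}{1-\delta}\Big)^2\ne1.$$

*Obstruction (B).* Each collider on an open path has a *tail*: a directed path from the collider, possibly of length zero, that ends on first reaching $\mathbf K$. Choose an open back-door path $\pi$ from $Y$ to $S$, and a tail for each of its colliders, so that the sum of all their lengths is least. This choice has two consequences.

- *A tail meets $\pi$ only at its start.* Suppose the tail of $Q$ first returns to $\pi$ at $Q'$. Then $Q'\ne Y$, since $Q'$ has a descendant in $\mathbf K$. Replace the part of $\pi$ between $Q$ and $Q'$ by that part of the tail. If $Q'$ is a collider on the new path, give it the rest of the tail. If it is not, it was not a collider before either.
- *Distinct tails are disjoint.* Suppose the tail of $Q$ first meets that of $Q'$ at $N$. Replace the part of $\pi$ between $Q$ and $Q'$ by $Q\to\dots\to N\leftarrow\dots\leftarrow Q'$, and give $N$ the rest of either tail.

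In each case the replacement would be an open back-door path of smaller total length, which is impossible.

Keep only the arrows of $\pi$ and its tails, and take the parity model. Let $S=A_0,A_1,\dots,A_n=Y$ be the nodes of $\pi$ other than colliders, in order. Condition on all of $\mathbf K$ being $1$. An arrow between $A_{i-1}$ and $A_i$ contributes a factor proportional to $1+\frac12a_{i-1}a_i$. A collider between them, with its tail of length $\ell$ summed out, contributes one proportional to $1+2^{-\ell-1}a_{i-1}a_i$. Therefore

$$P(a_0,\dots,a_n\mid\mathbf K=\mathbf 1)\ \propto\ \prod_{i=1}^n(1+\theta_i\,a_{i-1}a_i),\qquad 0<\theta_i\le\tfrac12 .$$

Under this law, $S$ and the products $A_{i-1}A_i$ are independent signs with means $0$ and $\theta_i$ respectively. Their product is $Y$, so

$$E[Y\mid X=1,\mathbf c]=0,\qquad E[Y\mid X=1,\mathbf c,S=1]=\delta:=\prod_i\theta_i>0.\tag{3}$$

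Finally, restore the arrow $X\to Y$ to obtain $H$. Let $Y$ follow its parity rule when $X=1$, and be an independent fair sign when $X=-1$. This preserves (3). Since $Y$ has no children in $H$, it is fair given $X=-1$ and any values of $\mathbf C$ and $S$. Hence

$$OR(\mathbf c)=1,\qquad OR(\mathbf c,S=1)=\frac{1+\delta}{1-\delta}\ne1.$$

The ancestors of $S$ in $H$ form a directed final segment of $\pi$ with no other incoming arrows, so Lemma 2 applies. □

### Theorem 2

*Fig. 1(d).* We have $(Y\perp\!\!\!\perp C\mid X)_G$ and $(X\perp\!\!\!\perp S\mid Y)_G$. By Lemma 1, both $OR(c)$ and $OR(S=1)$ equal the marginal odds ratio, so (i) holds. The only candidate in (ii) is $\mathbf Z=\emptyset$. It fails because $Y$ is adjacent to $S$ and $X\leftarrow U_1\to C\leftarrow U_2\to S$ is open given $\{Y,C\}$.

*Fig. 1(e).* The selected distribution is proportional to

$$P(x,y,w_1,w_3)\,P(w_2\mid w_1)\,P(S=1\mid w_2,w_3).$$

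Suppose it is the same for $P_1$ and $P_2$. Fixing $w_2$, we obtain positive functions $f$ and $g$ such that, for all values of the other variables,

$$P_1(x,y,w_1,w_3)\,f(w_1)=P_2(x,y,w_1,w_3)\,g(w_3).$$

Sum over $w_1$ and $w_3$, using $(W_1\perp\!\!\!\perp Y\mid X)_G$ on the left and $(W_3\perp\!\!\!\perp X\mid Y)_G$ on the right:

$$P_1(x,y)\,E_1[f(W_1)\mid x]=P_2(x,y)\,E_2[g(W_3)\mid y].$$

The expectations cancel from the odds ratio, so (i) holds.

Now try to build an admissible ordering that ends in $S$. It cannot begin with $S$, because $X\to W_1\to W_2\to S$ and $Y\to W_3\to S$ are open. There are two other ways to begin.

- If the variables chosen so far form a nonempty subset of $\{W_1,W_2\}$, then $X\to W_1\leftarrow U\to W_3\to S$ and $Y\to W_3\to S$ are open. Neither $W_3$ nor $S$ can come next.
- If only $W_3$ has been chosen, then $X\to W_1\to W_2\to S$ and $Y\to W_3\leftarrow U\to W_1\to W_2\to S$ are open. Nothing can come next.

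So $S$ is never reached, and (ii) fails. □

### Theorem 3

**(if part)** This was shown in the first step of the proof of Theorem 1.

**(only if part)** Here, and only here, we use Theorem 7 of Meek (1995). It states that, for a given graph and finite ranges, the conditional probability tables producing an independence not implied by d-separation form a set of Lebesgue measure zero. An independence that holds in all compatible distributions is therefore a d-separation. Also, relabeling values preserves compatibility, so an identity valid in all compatible distributions at one choice of values is valid at every choice.

Call $\mathbf W$ *collapsible* if $OR(\mathbf c,\mathbf w)=OR(\mathbf c)$ in all compatible distributions. By hypothesis $\mathbf Z\cup\{S\}$ is collapsible. We show by induction on size that every collapsible set is OR-admissible. The predecessors of $S$ in the resulting ordering then satisfy (ii).

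Suppose first that $\mathbf W$ contains no descendant of $Y$. Given a compatible $P$, alter the table of $Y$ so that $Y$ is uniform whenever $X=x'$. Collapsibility in the altered distribution reads

$$\frac{P(y\mid x,\mathbf c,\mathbf w)}{P(y'\mid x,\mathbf c,\mathbf w)}=\frac{P(y\mid x,\mathbf c)}{P(y'\mid x,\mathbf c)}.$$

This holds for all $P$ and all values, so $(Y\perp\!\!\!\perp\mathbf W\mid X,\mathbf C)_G$. By (F3), any ordering is admissible.

Otherwise, choose a descendant $D\in\mathbf W$ of $Y$ with no other descendant in $\mathbf W$, and put $\mathbf W'=\mathbf W\setminus\{D\}$. The following calculation is a variant of the one for collapsing over a binary variable (Whittemore, 1978).

For $t\ge0$, mix the table of $D$ with the point mass at a value $d$, in proportions $1:t$. None of $X,Y,\mathbf C,\mathbf W'$ descends from $D$, so their joint law is unchanged, while $a_{xy}=P(d\mid x,y,\mathbf c,\mathbf w')$ becomes $(a_{xy}+t)/(1+t)$. Collapsibility and (1) give

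$$OR(\mathbf c)=OR(\mathbf c,\mathbf w')\,\frac{(a_{xy}+t)(a_{x'y'}+t)}{(a_{xy'}+t)(a_{x'y}+t)}\qquad\text{for all }t\ge0.$$

Letting $t\to\infty$ shows that $\mathbf W'$ is collapsible, and hence OR-admissible by induction. The numerator and denominator are then the same polynomial in $t$. Evaluating it at $t=-a_{xy}$ yields

$$(a_{xy'}-a_{xy})(a_{x'y}-a_{xy})=0$$

for every compatible $P$. Both factors are rational functions of the free table entries, which range over an open set, so one factor vanishes identically. By relabeling, it vanishes at every choice of values. Thus $(Y\perp\!\!\!\perp D\mid X,\mathbf C,\mathbf W')_G$ or $(X\perp\!\!\!\perp D\mid Y,\mathbf C,\mathbf W')_G$, and $D$ can be appended to an admissible ordering of $\mathbf W'$. □

## References

Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. In *Proceedings of AISTATS*, PMLR **22** 100–108.

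Bareinboim, E., Tian, J. and Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. In *Proceedings of the Twenty-Eighth AAAI Conference on Artificial Intelligence*.

Cornfield, J. (1951). A method of estimating comparative rates from clinical data. *Journal of the National Cancer Institute* **11** 1269–1275.

Didelez, V., Kreiner, S. and Keiding, N. (2010). Graphical models for inference under outcome-dependent sampling. *Statistical Science* **25** 368–387.

Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. In *UAI 2015 Workshop on Advances in Causal Inference*.

Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks* **20** 507–534.

Horwitz, R. and Feinstein, A. (1978). Alternative analytic methods for case-control studies of estrogens and endometrial cancer. *New England Journal of Medicine* **299**.

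Kenah, E. (2023). A potential outcomes approach to selection bias. *Epidemiology* **34**. arXiv:2008.03786.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.4973.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo, CA.

*Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions* (2026). arXiv:2612.11242.

Schnell, P. M. and Kenah, E. (2024). Graphical tools for detection and control of selection bias with multiple exposures and samples. arXiv:2407.20027.

Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. In *Proceedings of the Twenty-Sixth Conference on Uncertainty in Artificial Intelligence*. arXiv:1203.3515.

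Whittemore, A. (1978). Collapsibility of multidimensional contingency tables. *Journal of the Royal Statistical Society, Series B* **40** 328–340.

[^1]: Some positivity is implicit in the original theorem: the odds ratio cannot be recovered in Fig. 1(a) if only cases are sampled. Strict positivity costs nothing in Theorem 1. The proof of (2) needs only that the four cells on its right side be positive, and the counterexamples are strictly positive, so they also belong to any larger class of distributions.
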